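# Variance and Trajectory Bounds for Randomized Iterative Methods: Short Proofs and Sharp Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized iterative methods are usually analyzed through their mean squared error, which says little about the spread between runs. Anderson, Collins, Haddock, Lok and Rebrova recently bounded the variance and the whole trajectory of the error for methods driven by independent random matrices. Their main variance inequality is false as printed because a square is missing. It fails already for the randomized Kaczmarz method on the $2\times2$ identity matrix.

We prove the corrected inequality in a few lines, under the original hypotheses, and show that it is best possible. It implies the printed inequality for every pair of parameters at which that inequality is valid. We also replace the Azuma–Hoeffding argument behind their trajectory bound with the inequality $\min\{a,b\}\le\sqrt{ab}$, which gives a stronger conclusion.

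## 1. Introduction

Many solvers for large linear systems read one randomly chosen row or column per iteration. Their errors often satisfy

$$\mathbf e_k=\mathbf Y_k\mathbf e_{k-1},$$

where $\mathbf e_0$ is fixed and the square matrices $\mathbf Y_k$ are independent. The standard examples are the randomized Kaczmarz (RK) method [10] and the randomized Gauss–Seidel (RGS) method [8]. On a consistent system $\mathbf A\mathbf x=\mathbf b$ of full column rank, both satisfy

$$\mathbb E\|\mathbf e_k\|^2\le\Big(1-\frac{\sigma_{\min}^2(\mathbf A)}{\|\mathbf A\|_F^2}\Big)^k\|\mathbf e_0\|^2 .$$

To describe a single run, one also needs to control the fluctuations around the mean. For i.i.d. matrices $\mathbf Y_k\sim\mathbf Y$, Anderson, Collins, Haddock, Lok and Rebrova [2] introduce the parameters

$$\mu:=\big\|\mathbb E[(\mathbf Y^\top\mathbf Y)^{\otimes2}]\big\|,\qquad \eta:=\lambda_{\min}\big(\mathbb E[\mathbf Y^\top\mathbf Y]\big).\tag{1}$$

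Their main result [2, Theorem 1.2] asserts that

$$\operatorname{Var}(\|\mathbf e_k\|^2)\le(\mu^k-\eta^k)\,\|\mathbf e_0\|^4 .\tag{2}$$

This note gives a short proof of the correct form of (2). Section 2 treats linear methods, and Section 3 records what carries over to nonlinear ones.

### 1.1. A simple counterexample

Run RK on $\mathbf A=\mathbf I_n$ with $n\ge2$, and let $\mathbf e_0$ be the first standard basis vector. Then $\mathbf Y$ sets one uniformly random coordinate to zero.

Put $q=1-1/n$. We have $\mathbf Y^\top\mathbf Y=\mathbf Y$ and $\mathbb E\mathbf Y=q\mathbf I$. The matrix $\mathbb E[\mathbf Y\otimes\mathbf Y]$ is diagonal, with entries $q$ and $1-2/n$. Hence $\mu=\eta=q$, and (2) says that the variance is zero.

However, $\|\mathbf e_k\|^2$ equals $1$ if the first coordinate has not yet been chosen, and equals $0$ otherwise. So for every $k\ge1$,

$$\operatorname{Var}(\|\mathbf e_k\|^2)=q^k-q^{2k}>0 .$$

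The slip is in the last line of the proof in [2], where the lower bound on $\mathbb E\|\mathbf e_k\|^2$ is subtracted without being squared.

### 1.2. Contributions

We first prove the statement with the square restored. This is the inequality that the argument of [2] supports.

**Theorem 1.1.** *Let $\mathbf e_k=\mathbf Y_k\mathbf e_{k-1}$, where the $\mathbf Y_k$ are i.i.d. copies of $\mathbf Y$, and let $\mu,\eta$ be as in (1). For every $k\ge0$,*

$$\operatorname{Var}(\|\mathbf e_k\|^2)\le(\mu^k-\eta^{2k})\,\|\mathbf e_0\|^4 .\tag{3}$$

The proof is in Subsection 2.1. No valid case of (2) is lost. If $\eta=0$ or $\eta\ge1$, then (3) implies (2). For every other possible pair $(\mu,\eta)$, Subsection 2.2 gives a method that attains equality in (3), and so violates (2) for all $k\ge1$.

Our second result strengthens the trajectory theorem [2, Theorem 1.3].

**Theorem 1.2.** *Let $\mathbf e_k=\mathbf Y_k\mathbf e_{k-1}$, where the $\mathbf Y_k$ are independent and $\|\mathbb E[\mathbf Y_k^\top\mathbf Y_k]\|\le\rho$ for all $k$. Let $\epsilon\in(0,1]$.*

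*(a) With probability at least $1-\epsilon$, we have $\|\mathbf e_t\|^2\le\epsilon^{-1}\rho^t\|\mathbf e_0\|^2$ for all $t\ge0$.*

*(b) Suppose also that $\|\mathbf Y_k^\top\mathbf Y_k\|\le\alpha$ almost surely for all $k$. With probability at least $1-\epsilon$, for all $t\ge0$,*

$$\|\mathbf e_t\|^2\le\min\{\epsilon^{-1}\rho^t,\alpha^t\}\,\|\mathbf e_0\|^2\le\exp\Big(-t(1-\rho)+\sqrt{\alpha t\log\epsilon^{-1}}\Big)\|\mathbf e_0\|^2 .\tag{4}$$

Part (a) is unchanged from [2]. For part (b), the proof in [2] assumes $\alpha\ge1$, fixes a horizon $k$, and obtains the exponent

$$-t(1-\rho)+\alpha\sqrt{2k\log\epsilon^{-1}}\qquad(0\le t\le k).$$

The exponent in (4) is never larger and needs no horizon. The statement printed in [2] has $-k(1-\rho)$ in place of $-t(1-\rho)$. That version fails at $t=0$ when $\rho<1$ and $k$ is large, so we compare with the version proved there.

### 1.3. Related work

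Concentration of a random matrix product around its mean is studied in [7], and moments of block Kaczmarz methods in [9]. A wider survey appears in [2]. We know of no proof of (3) other than the one implicit in [2], and of no earlier correction of (2). Two lines of work are closest to ours.

*1. Tensor lifting.* Agaskar, Wang and Lu [1] used Kronecker products to compute the mean squared error of RK exactly. The authors of [2] extend this idea to a two-sided theorem on all even moments, from which they deduce their variance bound. Their proof lifts the random error to its tensor powers and uses the kernel trick, the mixed-product rule and matrix-valued conditional expectations.

*2. One-step moment bounds.* For random projections, Chen and Powell bound a moment after one step from a fixed vector and then iterate by independence. See [5, Theorem 4.1] and [6, Theorem 3.2]. We use their scheme. They also use coordinate projections as a test case [6, Examples 2.4 and 3.5].

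Our proof of Theorem 1.1 is a shortening of the known argument, and we claim no new mechanism for it. It estimates the same two moments as [2], and its one algebraic identity is the lifting identity written in coordinates at a fixed vector. The saving is that it needs only the entries of a Kronecker product, the Rayleigh quotient and independence.

In two other places a substantial ingredient is removed entirely. The bound for RK and RGS needs neither Kronecker products nor the estimate of $\mu$ from [3]. Theorem 1.2(b) needs neither the logarithmic supermartingale of [2] nor the Azuma–Hoeffding inequality.

### 1.4. Notation

Vectors and matrices are real. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\mathbf M^{\otimes2}=\mathbf M\otimes\mathbf M$ has entry $M_{ac}M_{bd}$ in row $(a,b)$ and column $(c,d)$. As in [2], $\mathbf e_0$ is deterministic and the expectations defining the parameters are assumed to exist. We set $0^0=1$.

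## 2. Linear Methods

We prove the variance bound in Subsection 2.1, show in Subsection 2.2 that both theorems are sharp, and prove the trajectory bound in Subsection 2.3.

### 2.1. Bounds on the variance and concentration

*Proof of Theorem 1.1.* Put $\mathbf M=\mathbf Y^\top\mathbf Y$ and fix a vector $\mathbf x$. The vector $\mathbf w=(x_ax_b)_{a,b}$ has $\|\mathbf w\|^2=\|\mathbf x\|^4$, and

$$\|\mathbf Y\mathbf x\|^4=(\mathbf x^\top\mathbf M\mathbf x)^2=\sum_{a,b,c,d}x_ax_b\,M_{ac}M_{bd}\,x_cx_d=\mathbf w^\top\mathbf M^{\otimes2}\mathbf w .$$

By the definitions of $\mu$ and $\eta$,

$$\mathbb E\|\mathbf Y\mathbf x\|^4=\mathbf w^\top\mathbb E[\mathbf M^{\otimes2}]\mathbf w\le\mu\|\mathbf x\|^4,\qquad \mathbb E\|\mathbf Y\mathbf x\|^2=\mathbf x^\top\mathbb E[\mathbf M]\mathbf x\ge\eta\|\mathbf x\|^2 .\tag{5}$$

Since $\mathbf e_{k-1}$ is independent of $\mathbf Y_k$, averaging (5) over $\mathbf x=\mathbf e_{k-1}$ gives

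$$\mathbb E\|\mathbf e_k\|^4\le\mu\,\mathbb E\|\mathbf e_{k-1}\|^4,\qquad \mathbb E\|\mathbf e_k\|^2\ge\eta\,\mathbb E\|\mathbf e_{k-1}\|^2 .$$

Iterating, and using $\eta\ge0$, we obtain

$$\operatorname{Var}(\|\mathbf e_k\|^2)=\mathbb E\|\mathbf e_k\|^4-\big(\mathbb E\|\mathbf e_k\|^2\big)^2\le\mu^k\|\mathbf e_0\|^4-\big(\eta^k\|\mathbf e_0\|^2\big)^2.\qquad\square$$

**Remark 1.** Chebyshev's inequality now gives, for $u>0$,

$$\mathbb P\Big(\big|\|\mathbf e_k\|^2-\mathbb E\|\mathbf e_k\|^2\big|\ge u\Big)\le\frac{(\mu^k-\eta^{2k})\|\mathbf e_0\|^4}{u^2}.$$

The confidence intervals in [2, Remark 1] should be adjusted accordingly.

**Remark 2.** Higher moments need no further idea. With $\mathbf w=(x_{a_1}\cdots x_{a_p})$, the same expansion gives $\|\mathbf Y\mathbf x\|^{2p}=\mathbf w^\top\mathbf M^{\otimes p}\mathbf w$ and $\|\mathbf w\|^2=\|\mathbf x\|^{2p}$. If $\eta_p$ and $\mu_p$ are the smallest and largest eigenvalues of $\mathbb E[\mathbf M^{\otimes p}]$, iteration yields

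$$\eta_p^k\|\mathbf e_0\|^{2p}\le\mathbb E\|\mathbf e_k\|^{2p}\le\mu_p^k\|\mathbf e_0\|^{2p}.$$

This is the i.i.d. case of [2, Theorem 2.1].

#### 2.1.1. Randomized Kaczmarz and randomized Gauss–Seidel

Let $\mathbf A$ have full column rank and let $\mathbf A\mathbf x^*=\mathbf b$. Both methods use the projection $\mathbf Y=\mathbf I-\mathbf v\mathbf v^\top/\|\mathbf v\|^2$, where $\mathbf v$ is chosen with probability $\|\mathbf v\|^2/\|\mathbf A\|_F^2$. For RK, $\mathbf v$ is a row of $\mathbf A$ and $\mathbf e_k=\mathbf x_k-\mathbf x^*$. For RGS, $\mathbf v$ is a column and $\mathbf e_k=\mathbf A(\mathbf x_k-\mathbf x^*)$. Put

$$r=1-\frac{\sigma_{\min}^2(\mathbf A)}{\|\mathbf A\|_F^2},\qquad s=1-\frac{\sigma_{\max}^2(\mathbf A)}{\|\mathbf A\|_F^2}.$$

The variance bound for these methods in [2] has the factor $r^k-s^k$, which the example of Subsection 1.1 also refutes. Restoring the square gives $r^k-s^{2k}$. A direct argument does slightly better.

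**Proposition 2.1.** *For RK and RGS,* $\operatorname{Var}(\|\mathbf e_k\|^2)\le r^k(1-s^k)\|\mathbf e_0\|^4$.

*Proof.* For fixed $\mathbf x$, the mean $\mathbb E\|\mathbf Y\mathbf x\|^2$ equals $\|\mathbf x\|^2-\|\mathbf A\mathbf x\|^2/\|\mathbf A\|_F^2$ for RK and $\|\mathbf x\|^2-\|\mathbf A^\top\mathbf x\|^2/\|\mathbf A\|_F^2$ for RGS. In the second case we take $\mathbf x$ in the range of $\mathbf A$, where all the errors lie. In both cases the mean is between $s\|\mathbf x\|^2$ and $r\|\mathbf x\|^2$.

We may assume $\mathbf e_0\ne\mathbf 0$. By iteration, $X=\|\mathbf e_k\|^2/\|\mathbf e_0\|^2$ satisfies $s^k\le\mathbb EX\le r^k$. Orthogonal projections do not increase length, so $X^2\le X$. Therefore

$$\operatorname{Var}X\le\mathbb EX\,(1-\mathbb EX)\le r^k(1-s^k).\qquad\square$$

Equality holds in the example of Subsection 1.1.

### 2.2. Lower bounds

Theorem 1.1 with $k=1$ shows that $\mu\ge\eta^2$ always holds. The next result shows that (3) is optimal for every such pair with $\eta>0$. It also shows that the first bound in (4) cannot be lowered, even at a single time.

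**Proposition 2.2.** *Fix $\mathbf e_0\neq\mathbf 0$.*

*(a) If $\eta>0$ and $\mu\ge\eta^2$, some $\mathbf Y$ with these parameters attains equality in (3) for all $k$.*

*(b) Let $0<\rho\le\alpha$, $\epsilon\in(0,1)$, $t\ge1$ and $B<\min\{\epsilon^{-1}\rho^t,\alpha^t\}$. Some i.i.d. sequence satisfying the hypotheses of Theorem 1.2(b) has $\mathbb P(\|\mathbf e_t\|^2>B\|\mathbf e_0\|^2)>\epsilon$.*

*Proof.* Let $\mathbf Y=\sqrt c\,\mathbf I$ with probability $\theta$, and $\mathbf Y=\mathbf 0$ otherwise. Then $\|\mathbf e_k\|^2/\|\mathbf e_0\|^2$ equals $c^k$ with probability $\theta^k$, and equals $0$ otherwise.

For (a), take $c=\mu/\eta$ and $\theta=\eta^2/\mu$. The parameters in (1) are $c^2\theta=\mu$ and $c\theta=\eta$. The variance of the ratio is $c^{2k}\theta^k-c^{2k}\theta^{2k}=\mu^k-\eta^{2k}$.

For (b), choose $c\in[\rho,\alpha]$ with $B<c^t<\epsilon^{-1}\rho^t$, and take $\theta=\rho/c$. The hypotheses hold, and the ratio at time $t$ exceeds $B$ with probability at least $\rho^t/c^t>\epsilon$. $\square$

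### 2.3. High-probability bounds

As in [2], part (a) is an instance of the maximal inequality for nonnegative supermartingales, due to Ville [11]. We include its standard proof. Part (b) then needs no further probability.

*Proof of Theorem 1.2(a).* The cases $\rho=0$ and $\mathbf e_0=\mathbf 0$ are trivial. Otherwise put $Z_t=\|\mathbf e_t\|^2/(\rho^t\|\mathbf e_0\|^2)$, and let $\tau$ be the first $t$ with $Z_t>\epsilon^{-1}$, or $\infty$ if there is none.

For fixed $\mathbf x$ we have $\mathbb E\|\mathbf Y_t\mathbf x\|^2\le\rho\|\mathbf x\|^2$. Both $\mathbf e_{t-1}$ and the event $\{\tau\ge t\}$ are determined by $\mathbf Y_1,\dots,\mathbf Y_{t-1}$. By independence, each $Z_t$ is therefore integrable and

$$\mathbb E\big[(Z_t-Z_{t-1})\mathbf 1_{\{\tau\ge t\}}\big]\le0 .$$

Summing over $1\le t\le k$ gives $\mathbb EZ_{\min\{k,\tau\}}\le Z_0=1$. Hence $\mathbb P(\tau\le k)\le\epsilon$ by Markov's inequality. Let $k\to\infty$. $\square$

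*Proof of Theorem 1.2(b).* Almost surely $\|\mathbf e_t\|^2\le\alpha^t\|\mathbf e_0\|^2$ for all $t$. Together with (a), this gives the first inequality in (4).

Put $L=\log\epsilon^{-1}$. Since $u\le e^{u-1}$ for all $u$, and $\rho\ge0$,

$$\epsilon^{-1}\rho^t\le e^{-t(1-\rho)+L},\qquad \alpha^t\le e^{-t(1-\rho)+\alpha t}.$$

The second inequality in (4) follows from $\min\{L,\alpha t\}\le\sqrt{\alpha tL}$. $\square$

**Remark 3.** The Azuma–Hoeffding bound of [2] can be smaller than the bound in (a) when $\epsilon$ is very small. By (4), whenever this happens the deterministic bound $\alpha^t\|\mathbf e_0\|^2$ is at least as good.

## 3. Nonlinear Methods

The proof of Theorem 1.1 uses linearity only to obtain (5). Let $\mathbf x_k=f_{i_k}(\mathbf x_{k-1})$, where the maps are drawn i.i.d. from a finite family, and let $d(\mathbf x)$ be the distance from $\mathbf x$ to a nonempty solution set. Suppose that $\mu,\eta\ge0$ satisfy

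$$\mathbb E\,d(f_{i_1}(\mathbf x))^4\le\mu\,d(\mathbf x)^4,\qquad \mathbb E\,d(f_{i_1}(\mathbf x))^2\ge\eta\,d(\mathbf x)^2$$

for every $\mathbf x$. Averaging over $\mathbf x=\mathbf x_{k-1}$ and iterating as before gives

$$\operatorname{Var}\big(d(\mathbf x_k)^2\big)\le(\mu^k-\eta^{2k})\,d(\mathbf x_0)^4 .$$

The nonlinear result [2, Theorem 1.4] assumes instead that $X=d(\mathbf x_k)^2$ satisfies $X\le D^2$ and $\mathbb EX\le r^kd(\mathbf x_0)^2$ for some $r\in(0,1)$. Since $X^2\le D^2X$,

$$\operatorname{Var}X\le\mathbb EX\,(D^2-\mathbb EX)\le D^2r^kd(\mathbf x_0)^2 .$$

This is the argument of [2] with the negative term retained, and we claim no simplification of it. Its first step, also used in Proposition 2.1, is a case of the Bhatia–Davis inequality [4].

## 4. Conclusions

The variance bound of [2] holds with $\eta^{2k}$ in place of $\eta^k$. It follows by iterating two estimates at a fixed vector, and a two-point distribution attains it. The exponential trajectory bound follows from the maximal inequality and the deterministic growth bound, whose minimum is also optimal. Any improvement must therefore use more information about the method than the parameters $(\mu,\eta)$ or $(\rho,\alpha)$.
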